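# Optimal Regret for Continual Meta-Learning in Shifting Environments: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In Continual Meta-Learning (CML), a meta learner supplies an initialization and a learning rate for each task of a non-stationary stream. Chen, Shui, Han and Marchand (2023) bound the average excess risk by a slot-wise optimum plus a regret. Their regret has order $\sqrt M/\sigma^2$ on a slot of $M$ tasks with spread $\sigma$, carries an additional path-length term, and requires the change points to be known. We keep the same optimum and reduce the regret of a slot to
$$\frac{\ln(2+\sigma^2M)}{\sqrt{\sigma^2+1/M}} .$$
The bound has no path-length term and does not depend on the dimension. One deterministic algorithm attains it for all partitions into slots simultaneously, without knowing the change points, the spreads or the horizon. A lower bound matches it up to a universal constant for every profile of lengths and spreads, even if the profile is given to the learner. For a drifting comparator of path length $P$, the same algorithm attains the minimax rate $\sqrt T+T^{2/3}P^{1/3}$.

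## 1 Introduction

A continual meta learner has to decide how far to trust what it has learned. A small task-level learning rate keeps the model near the shared initialization, which helps while tasks are alike and is costly when the environment moves. Chen et al. [1] made this tension quantitative. They bound the excess risk of several base learners by a cost of the shape $\beta+(\|\phi-w_t\|^2+\epsilon)/\beta$, where $\phi$ is the initialization, $\beta$ the learning rate and $w_t$ the model learned on task $t$. Their main theorem [1, Theorem 5.1] controls the total cost of an algorithm, DCML, when the stream consists of stationary slots.

That theorem leaves two questions: *(1) how fast can the slot-wise optimum be approached, and (2) how much does knowledge of the slots help?* General online learning results do not settle them. The cost is neither bounded nor Lipschitz as $\beta\to0$, and small $\beta$ is the regime where meta-learning is most useful. We answer both questions up to a universal constant.

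**Optimal slot-wise bound** Theorem 5.1 gives regret $O(\min\{\sqrt M,\ \ln(2M)/\sigma\})$ per slot, with a sharp interpolation between the two rates. Here $\sigma$ is the slot's own spread in hindsight. The fast rate therefore holds for arbitrary task sequences, even when $\epsilon=0$.

**Matching lower bounds** Theorem 5.4 shows that knowing the slots improves the worst-case regret by at most a constant factor. With Theorem 5.3, it also determines the minimax rate under gradual drift.

**An algorithm without change detection** Algorithm 1 restarts when it has caught up with the best fixed meta-parameter. Restarts inside a slot are then free, and every slot is charged for at most two runs.

Table 1: Regret on a slot of $M$ tasks with spread $\sigma\le1$, when diameters and coefficients are of order one.

| | Fixed $\sigma>0$ | Uniformly in $\sigma$ | Learning-rate comparator |
|---|---|---|---|
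| ARUBA [2, Thm. 3.2] | $\tilde O(\sqrt M/\sigma)$ | $\tilde O(M^{3/4})$ | fixed |
| DCML [1, App. D.2, E.6] | $O(\sqrt M/\sigma^2)$ + path term | $O(M^{3/4})$ as stated there, + path term | changes at known times |
| Theorem 5.1 | $O(\ln(2M)/\sigma)$ | $O(\sqrt M)$ | changes at unknown times |

## 2 Related work

**Meta-learning** Khodak et al. [2] introduced the approach of running an online learner on upper bounds of the above shape. They regularize the learning-rate problem, which leads to the rates in Table 1. Their dynamic bound lets the initialization move but keeps a single learning rate. For non-convex tasks in a static environment, Guan and Xiong [3] reduce the corresponding $T^{-1/4}$ term to $T^{-1/2+\alpha}$ for any $\alpha\in(0,1/2)$. Denevi et al. [4] avoid the learning rate by using a parameter-free base learner. We follow [1] and treat the base learner as given.

**Inverse costs** Borsos et al. [5] obtain $O(\sqrt T)$ static regret for the unbounded costs $\sum_i x_i/p_i$ by adding a pseudo-observation to follow-the-leader. Our block experts use this device. Their bound does not cover switching or give a logarithmic rate.

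**Switching and dynamic regret** RESET [6] has regret $O(\sum_n\sqrt{M_n})$ on all partitions for Lipschitz convex losses. We borrow its recursion over dyadic blocks, which also underlies partition tree weighting [7]. IRESET [8] obtains $O(d\sum_n\log^2M_n)$ for exp-concave losses with bounded gradients. For such losses the path-length rate is $\tilde O(T^{1/3}P^{2/3})$, with dimension factors [9, 10]. Applying these results here requires a lower limit on $\beta$ fixed in advance, and the bounds deteriorate polynomially as that limit decreases. One case of Theorem 5.3 adapts the unbiased rounding of comparators from [10].

**Acting on observed regret** FlipFlop [11] and SMART [12] use observed regret to switch between two algorithms. We use it to restart. To our knowledge, the resulting argument, which replaces a lower limit on $\beta$ by the spread of each slot, is new.

## 3 Problem setup

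### 3.1 Base learner

Let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter at most $D$. On task $t$, the base learner receives $u_t=(\beta_t,\phi_t)\in(0,\infty)\times\mathcal W$ and returns $w_t\in\mathcal W$. As in [1, Theorem 5.1], we assume that its excess risk is at most $f_t(u_t)$, where
$$f_t(\beta,\phi)=\kappa_t\Big(a\beta+\frac{b\|\phi-w_t\|^2+e_t}{\beta}+\Delta_t\Big).\tag{1}$$
Here $a,b>0$, and $e_t\ge0$ stands for $\epsilon_t+\epsilon_0$ in [1].

### 3.2 Meta learner

The meta learner sees $f_t$ after choosing $u_t$. It knows $a$, $b$ and two bounds $\bar\kappa,B$ such that
$$0<\kappa_t\le\bar\kappa,\qquad bD^2+e_t\le B^2\qquad\text{for all }t.$$
Our upper bounds hold for every realized sequence, so $w_t$ may depend on $u_t$ in any way.

The substitution $(\beta,\phi,w,e,\kappa)\mapsto(\sqrt a\beta/B,\ \sqrt b\phi/B,\ \sqrt bw/B,\ e/B^2,\ \kappa/\bar\kappa)$ divides every regret by $\sqrt a\bar\kappa B$ and gives $a=b=\bar\kappa=B=1$. We call these *normalized units*. The terms $\Delta_t$ cancel in every regret.

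### 3.3 Continual Meta-Learning objective

The Average Excess Risk (AER) of $T$ tasks is at most $\frac1T\sum_tf_t(u_t)$. Consider a partition of $[T]$ into intervals, called slots, of lengths $M_1,\dots,M_N$. With sums taken over slot $n$, put
$$\kappa_{(n)}=\sum\kappa_t,\quad \Delta_{(n)}=\sum\kappa_t\Delta_t,\quad \phi_n^*=\frac{\sum\kappa_tw_t}{\kappa_{(n)}},\quad \sigma_n^2=\frac{\sum\kappa_t(b\|w_t-\phi_n^*\|^2+e_t)}{\kappa_{(n)}} .$$
We call $\sigma_n\le B$ the *spread* of the slot. In the notation of [1], $\sigma_n^2=bV_n^2+\epsilon_n+\epsilon_0$. The infimum of the slot's total cost over fixed meta-parameters is $2\sqrt a\,\sigma_n\kappa_{(n)}+\Delta_{(n)}$. The *regret* on the partition is $\sum_tf_t(u_t)$ minus the sum of these infima.

All our rates are expressed through
$$\Psi(M,s)=\int_0^M\frac{dx}{2\sqrt{x+s^2x^2}}=\frac{\operatorname{arsinh}(s\sqrt M)}{s},\qquad\Psi(M,0)=\sqrt M .$$
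This function is increasing and concave in $M$ and decreasing in $s$. It satisfies $\Psi(M,s/c)\le c\Psi(M,s)$ for $c\ge1$, and
$$\Psi(M,s)\le\min\Big\{\sqrt M,\ \frac{\ln(1+2s\sqrt M)}s\Big\},\qquad \Psi(M,s)\asymp\frac{\ln(2+s^2M)}{\sqrt{s^2+1/M}} .\tag{2}$$
The symbols $\asymp$ and $\gtrsim$ hide universal constants only.

## 4 Balancing learning and forgetting without detection

This section uses normalized units.

### 4.1 An illustrative example

Let $\mathcal W=[0,1]$, $e_t=0$ and $\kappa_t=1$, and suppose the first $M$ outputs are zero. A deterministic learner with regret $O(\sqrt M)$ must use $\beta_t=O(M^{-1/2})$ on most of these tasks. An outlier on one of them would cost $\Omega(\sqrt M)$. Hence no learner has small regret on every interval, and the cost of a change must be charged to the slot before it.

To keep the cost of that outlier at $O(\sqrt M)$, the learner also needs $\beta_t=\Omega(M^{-1/2})$, so it loses $\Omega(\sqrt M)$ on the zeros. Now append $M$ outputs alternating between zero and one, and view everything as one slot. The spread is constant, so we are aiming for regret $O(\ln M)$. The learner must therefore recover its early loss by outperforming the best fixed meta-parameter.

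### 4.2 Break-even algorithm

**Summaries** We represent a set of tasks by the measure $\nu=\sum\kappa_t\delta_{(w_t,e_t)}$. For any finitely supported measure $\nu$ on such pairs, let $|\nu|$ be its mass and $\bar w(\nu)$ the mean of $w$. Define
$$s(\nu)^2=\frac1{|\nu|}\int\big(\|w-\bar w(\nu)\|^2+e\big)d\nu,\qquad c(\nu)=(s(\nu),\bar w(\nu)),\qquad H(\nu)=2|\nu|s(\nu).$$
For $u=(\beta,\phi)$, expanding the square gives
$$\ell(u;\nu):=\int\Big(\beta+\frac{\|\phi-w\|^2+e}\beta\Big)d\nu=H(\nu)+|\nu|\frac{\|u-c(\nu)\|^2}{\beta}.\tag{3}$$
Thus $H(\nu)=\inf_u\ell(u;\nu)$. In particular, $H$ is positively homogeneous and superadditive.

**Rounds, phases and blocks** We group consecutive tasks into *rounds*, closing a round as soon as its weight reaches 1. The meta-parameter is constant during a round. Round $r$ yields a measure $\nu_r$ with $1\le|\nu_r|\le2$, and we write $\nu_I=\sum_{r\in I}\nu_r$.

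The rounds between two restarts form an *epoch* and are numbered from 1. For $k\ge0$, *phase* $k$ consists of rounds $2^k+1,\dots,2^{k+1}$. Repeated halving divides a phase into *blocks*. A block of level $j$ has $2^j$ rounds.

**Mixing** For points $u_i=(\beta_i,\phi_i)$, $i\in\{0,1\}$, and probabilities $p_0,p_1$, set
$$\lambda=\sum_i\frac{p_i}{\beta_i},\quad \phi=\frac1\lambda\sum_i\frac{p_i\phi_i}{\beta_i},\quad \mu=\sum_ip_i\Big(\beta_i+\frac{\|\phi_i-\phi\|^2}{\beta_i}\Big),\quad \mathrm{Mix}_p(u_0,u_1)=\big(\sqrt{\mu/\lambda},\phi\big).$$
This is the classical centroid of hyperbolic geometry, written in upper half-space coordinates. It serves as the substitution rule in Vovk's aggregating algorithm [13].

---

**Algorithm 1** Break-Even Continual Meta-Learning

Let $\theta=1/256$. In each epoch:

1. In round 1, play $(1,\phi)$, where $\phi$ is the initialization last used, or any point of $\mathcal W$ at the very start.
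2. At the start of phase $k$, compute its *anchor* $(\sigma,\phi^\circ)=c(\nu_{[2^k]})$. For each block $I$ of the phase, define
$$h_I=\sqrt{\sigma^2+1/|I|},\qquad \pi_I=\theta|I|\,\delta_{(\phi^\circ,h_I^2)},\qquad \eta_I=h_I/240 .$$
3. In round $r$ of phase $k$, let $I_0\subset\dots\subset I_k$ be the blocks containing $r$.
   - The *expert* of $I_j$ proposes $x_r^j=c\big(\pi_{I_j}+\nu_{I_j\cap[r-1]}\big)$.
   - Put $z_r^0=x_r^0$ and $z_r^j=\mathrm{Mix}_p(z_r^{j-1},x_r^j)$ for $j\ge1$. Here $p_i\propto e^{-\eta_{I_j}L_i}$, and $L_0,L_1$ are the total losses of $z^{j-1}$ and $x^j$ on the earlier rounds of $I_j$.
   - Play $z_r^k$.
4. After round $r$, let $A_r$ be the total loss $\ell$ incurred in this epoch. If $A_r\le H(\nu_{[r]})$, start a new epoch.

---

Only the active blocks are stored, each through one mean and a few scalars. Memory and time per task are $O(d\log T)$.

## 5 Main theorem

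**Theorem 5.1.** *There is a universal constant $C$ with the following property. For any base learner with excess risk bound (1), every $T$, and every partition of $[T]$ into slots, Algorithm 1 satisfies*
$$\mathrm{AER}\le\frac1T\sum_{t=1}^Tf_t(u_t)\le\underbrace{\frac1T\sum_{n=1}^N\Big(2\sqrt a\,\sigma_n\kappa_{(n)}+\Delta_{(n)}\Big)}_{\text{slot-wise optimum}}+\underbrace{\frac{C\sqrt a\,\bar\kappa B}{T}\sum_{n=1}^N\Psi\Big(\bar M_n,\frac{\sigma_n}B\Big)}_{\text{average regret}},$$
*where $\bar M_n=\lceil\kappa_{(n)}/\bar\kappa\rceil\le M_n$.*

The proof is in Appendices B.1 and B.2.

**Comparison with DCML** The first term is exactly the first term of [1, Theorem 5.1]. The remaining terms there are
$$\frac3{2T}\sum_n\tilde D_nG_n\sqrt{M_n-1}+\frac{\tilde D_{\max}}T\sqrt{2P^*\textstyle\sum_nG_n^2},$$
where $\tilde D_n$ are diameters, $G_n$ are gradient bounds and $P^*$ is a path length. There are three differences.

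(a) For a slot of fixed positive spread, $\sqrt{M_n}$ becomes $\ln M_n$.

(b) The explicit value of $G_n$ in [1, Appendix D.2] grows as the inverse square of the smallest permitted learning rate. Our average regret is $O(\sqrt a\bar\kappa B\sqrt{N/T})$ however small the spreads are.

(c) The path-length term disappears, and the partition may be optimized in hindsight.

*Remark 5.2.* DCML is tuned with the change points and with slot-specific constants. Given that information, one can run a fresh copy of Algorithm 1 in each slot. Then $B$ and $\bar\kappa$ are replaced by their values in the slot, with $D$ the diameter of the slot's outputs together with the starting point.

If the environment moves a little at every task, path length is a better measure of change than the number of slots.

**Theorem 5.3.** *Use normalized units. Let $0<P\le T$, $s\in[0,1]$ and $N_P=1+T^{1/3}P^{2/3}$. Let $v_t=(\gamma_t,\psi_t)\in(0,1]\times\mathcal W$ satisfy $\gamma_t\ge s$ and $\sum_{t\ge2}\|v_t-v_{t-1}\|\le P$. Then, for a universal constant $C'$, Algorithm 1 satisfies*
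$$\sum_t\big(f_t(u_t)-f_t(v_t)\big)\le C'N_P\,\Psi(T/N_P,s)\le C'\big(\sqrt T+T^{2/3}P^{1/3}\big).$$

For fixed $s>0$, the first bound is $\tilde O((1+T^{1/3}P^{2/3})/s)$, with no dimension factor. For slots of length one, the bound of [1] grows as $\sqrt{TP^*}$.

**Theorem 5.4.** *Let $a=b=\kappa_t=1$, $\mathcal W=[0,1]$ and $B=\sqrt2$. There is a universal $c>0$ such that the following hold for every meta learner, possibly randomized, that knows all the parameters below.*

*(a) Fix lengths $M_1,\dots,M_N$ and levels $s_1,\dots,s_N\in[0,1]$, and let $e_t=s_n^2$ in slot $n$. For some sequence $w_t\in\{0,1\}$, the expected regret is at least $c\sum_n\Psi(M_n,s_n)$.*

*(b) Fix $0<P\le T$ and $s\in[0,1]$, and let $e_t=s^2$. For some sequence $w_t\in\{0,1\}$ and some comparator with $\gamma_t\in[s,B]$ and path length at most $P$, the expected regret is at least $cN_P/\sqrt{s^2+N_P/T}$.*

In (a) we have $\sigma_n\ge s_n$, so Theorem 5.1 gives regret at most $2C\sum_n\Psi(M_n,s_n)$. The two bounds match for every profile. Up to the rescaling by $B$, part (b) matches Theorem 5.3 within a factor $O(\ln(2+s^2T/N_P))$. At $s=0$ this factor is constant, and the minimax rate is $\Theta(\sqrt T+T^{2/3}P^{1/3})$.

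## 6 Results on specific base learners

As in [1], Theorem 5.1 measures spread through the base learner's own outputs. We now pass to the true task optima. This also removes the need to know $\epsilon_0$, the output randomness in [1].

Fix tasks with risks $\mathcal L_t$ and minimizers $w_t^*\in\mathcal W$. Each task has a fresh sample, and the base learner's raw output may lie outside $\mathcal W$. Let $\Pi_{\mathcal W}$ be the projection onto $\mathcal W$. Assume:

(i) for every $(\beta,\phi)$, the expected excess risk on task $t$ is at most $\kappa(\beta+\|\phi-w_t^*\|^2/\beta)+\Delta$, with $\Delta\ge0$;

(ii) quadratic growth holds in the form $\mathcal L_t(w)-\mathcal L_t(w_t^*)\ge\frac\alpha2\|\Pi_{\mathcal W}(w)-w_t^*\|^2$ for all $w$.

Let $(V_n^*)^2$ be the empirical variance of the $w_t^*$ in slot $n$, and let $\bar V^*=\frac1T\sum_nM_nV_n^*$.

**Theorem 6.1.** *Fix $\xi\in(0,1]$ and put $\tau=24\kappa/(\alpha\xi^2)$. Run Algorithm 1 on the projected outputs, with $a=b=1$, $\kappa_t=\bar\kappa=\kappa$, $e_t=\tau^2$ and $B^2=D^2+\tau^2$. For every partition,*
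$$\mathbb E[\mathrm{AER}]\le(1+\xi)^3\Big[2\kappa\bar V^*+\frac{48\kappa^2}{\alpha\xi^2}+\Delta+\frac{C\kappa B}T\sum_n\Psi\Big(M_n,\frac{\sqrt{(V_n^*)^2+\tau^2}}B\Big)\Big].$$

The coefficient of the spread tends to $2\kappa$ as $\xi\to0$. The conversion in [1, Lemma B.7] gives $4\kappa$.

A bound $c_1\|\phi-w^*\|^2/\eta+c_2\eta+\Delta$ has the form (i), with $\eta=\beta\sqrt{c_1/c_2}$ and $\kappa=\sqrt{c_1c_2}$. Below, losses are $L$-Lipschitz and each task has $m$ examples.

### 6.1 Gibbs algorithm

For losses in $[0,1]$, not necessarily convex, [1, Theorem B.3] gives $c_1=L\sqrt{dm}/2$, $c_2=1/(2m)$ and $\Delta=\sqrt L(d/m)^{1/4}$. Take slots of length $M$ with $V_n^*$ bounded away from zero, and treat $d,L,D,\alpha$ as constants. Then
$$\mathbb E[\mathrm{AER}]=O\Big(\Big(1+\bar V^*+\frac{\ln(2M)}M\Big)m^{-1/4}\Big).$$
The term $\ln(2M)/M$ replaces $1/\sqrt M+\sqrt{P^*}/(M\sqrt N)$ in [1, Theorem 6.1].

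### 6.2 Stochastic gradient descent and regularized loss minimization

For convex losses, one-pass averaged SGD satisfies (i) with $\kappa=L/(2\sqrt m)$ and $\Delta=0$. Regularized loss minimization satisfies it with $\kappa=L\sqrt{2/m}$ and $\Delta=0$ [14, Lemma 14.1 and Corollary 13.8]. For slots of length $M$, both give
$$\mathbb E[\mathrm{AER}]=O\Big(\frac1{\sqrt m}\cdot\frac1N\sum_n\Big(V_n^*+\min\Big\{\frac1{\sqrt M},\frac{\ln(2M)}{MV_n^*}\Big\}\Big)+\frac1m\Big).$$

## 7 Conclusion

For the unified CML cost, the optimal regret of a slot is determined by its length and its spread through the function $\Psi$. It can be attained on all partitions at once, with no change detector.

The result has limitations. The universal constant from our proof is very large, and we make no empirical claim. The algorithm stores $O(\log T)$ vectors where DCML stores $O(1)$, and it needs the bounds $B$ and $\bar\kappa$. The lower bounds concern the cost (1), so a particular base learner may have smaller excess risk than this cost certifies.

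## References

[1] Q. Chen, C. Shui, L. Han, M. Marchand. On the stability-plasticity dilemma in continual meta-learning: theory and algorithm. NeurIPS, 2023.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[3] J. Guan, H. Xiong. Improved regret bounds for non-convex online-within-online meta learning. ICLR, 2024.

[4] G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.

[5] Z. Borsos, A. Krause, K. Y. Levy. Online variance reduction for stochastic optimization. COLT, 2018.

[6] S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. NeurIPS, 2024.

[7] J. Veness, M. White, M. Bowling, A. György. Partition tree weighting. Data Compression Conference, 2013.

[8] Yang et al. The IRESET algorithm, ICML, 2026. Bounds quoted from [10].

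[9] D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

[10] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[11] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.

[12] S. Banerjee, A. Bhatt, C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

[13] V. Vovk. A game of prediction with expert advice. JCSS, 1998.

[14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[15] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

# Appendix

## A Preliminaries

Appendices A and B.1–B.3 use normalized units. Thus $\|\phi-w_t\|^2+e_t\le1$ for all $\phi\in\mathcal W$. The *energy* of a measure is
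$$|\nu|s(\nu)^2=\min_\phi\int(\|\phi-w\|^2+e)\,d\nu .$$
It cannot decrease when mass is added. We refer to the first coordinate of a meta-parameter as its *scale*.

### A.1 The cost of merging two sets of tasks

Define $G(\rho,\nu)=H(\rho+\nu)-H(\rho)-H(\nu)\ge0$.

**Lemma A.1.** *Let $0<|\rho|\le|\nu|$.*

*(a) $G(\theta\rho,\nu)\le G(\rho,\nu)/4$.*

*(b) If $v=(\gamma,\psi)$ and $s(\rho)\le\gamma/4$, then $\ell(v;\nu)-H(\nu)+G(\rho,\nu)/2\ge|\rho|\gamma/48$.*

*Proof.* Write $m=|\rho|$, $n=|\nu|$, $\sigma=s(\rho)$, $\tau=s(\nu)$ and $\zeta=\|c(\rho)-c(\nu)\|$. The variance decomposition gives
$$\tfrac14H(\rho+\nu)^2=(m+n)(m\sigma^2+n\tau^2)+mn\|\bar w(\rho)-\bar w(\nu)\|^2=(m\sigma+n\tau)^2+mn\zeta^2 .$$
If $\zeta=0$, both sides of (a) vanish. If $\zeta>0$, then
$$G(\rho,\nu)=\frac{2mn\zeta^2}{Q(m)},\qquad Q(m)=\sqrt{(m\sigma+n\tau)^2+mn\zeta^2}+m\sigma+n\tau .$$
Let $Q_0=n\tau+\sqrt{mn}\,\zeta$. Since $m\sigma\le m(\tau+\zeta)\le Q_0$, we have $Q(m)\le4Q_0$. Also $Q(\theta m)\ge\sqrt\theta\,Q_0$. Hence $G(\theta\rho,\nu)/G(\rho,\nu)\le4\sqrt\theta=1/4$, which proves (a).

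For (b), if $\tau\le\gamma/2$, then (3) gives $\ell(v;\nu)-H(\nu)\ge n\gamma/4$. Otherwise $\zeta\ge\tau-\sigma\ge\tau/2\ge\gamma/4$. Then $Q(m)\le4n(\tau+\zeta)\le12n\zeta$, so $G(\rho,\nu)\ge m\zeta/6\ge m\gamma/24$. ∎

### A.2 The block expert

For a block $I$ in phase $k$, let $\rho=\nu_{[2^k]}/|\nu_{[2^k]}|$, so that $c(\rho)$ is the anchor. If all rounds of $I$ are played, define $G_I=G(|I|\rho,\nu_I)$.

**Lemma A.2.** *The expert of $I$ loses at most $60/h_I$ in each round. If all rounds of $I$ are played, its total loss is at most $H(\nu_I)+G_I/4+533/h_I$.*

*Proof.* Write $L=|I|$ and $h=h_I\le\sqrt2$. Before a round $r$, let the expert's measure $\pi$ have mass $m$, center $u=c(\pi)=(\beta,\phi)$ and energy $E=m\beta^2$. Primes denote the same quantities for $\pi+\nu_r$, and $n=|\nu_r|$.

All masses lie in $[\theta L,3L]$ and all energies are at least $\theta Lh^2$, so $\beta\ge h/28$. Evaluating the energy integral at $\phi^\circ$ shows that $\beta\le\sqrt2$. The loss in the round is therefore at most $n(\beta+1/\beta)\le60/h$.

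By (3),
$$\ell(u;\nu_r)-\big[H(\pi+\nu_r)-H(\pi)\big]=m'\|u'-u\|^2/\beta .$$
Put $y=E'-E\in[0,n]$. Then $\|\phi'-\phi\|\le n/m'$ and $\beta'-\beta=(y-n\beta^2)/(m'(\beta+\beta'))$. Using $(y-n\beta^2)^2\le y^2+n^2\beta^4$, we get
$$\frac{m'\|u'-u\|^2}\beta\le\frac{n^2}{m'}\Big(\frac1\beta+\beta\Big)+\frac{y^2}{E'\beta}\le\frac{60}h\cdot\frac n{m'}+4\sqrt{3L}\Big(\frac1{\sqrt E}-\frac1{\sqrt{E'}}\Big).$$
The last step uses $y\le2$, $1/\beta\le\sqrt{3L/E}$ and $(E'-E)/(E'\sqrt E)\le2(E^{-1/2}-E'^{-1/2})$.

The ratios $n/m'$ sum to at most $\ln(3/\theta)<7$, and the second term telescopes to at most $112/h$. The total loss is thus at most $H(\pi_I+\nu_I)-H(\pi_I)+532/h$.

The measures $\pi_I+\nu_I$ and $\theta L\rho+\nu_I$ have equal mass, and the energy of the first is larger by $\theta$. Their values of $H$ therefore differ by at most $2\sqrt{3L}\,\theta/\sqrt{\theta Lh^2}\le1/h$. Also $H(\pi_I)\ge H(\theta L\rho)$. Hence
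$$H(\pi_I+\nu_I)-H(\pi_I)\le H(\nu_I)+G(\theta L\rho,\nu_I)+1/h .$$
Since $L\le|\nu_I|$, Lemma A.1(a) completes the proof. ∎

### A.3 Mixing

**Lemma A.3.** *Let $u=\mathrm{Mix}_p(u_0,u_1)$. Its scale is at least $\min_i\beta_i$. If $\ell_i:=\ell(u_i;\nu)\le\Lambda$ for $i=0,1$ and $\eta=1/(4\Lambda)$, then*
$$\ell(u;\nu)\le-\frac1\eta\ln\sum_ip_ie^{-\eta\ell_i}\le\Lambda .$$

*Proof.* Let $Z=\sqrt{\lambda\mu}$ and $\bar\ell=\sum_ip_i\ell_i$. Expanding squares gives
$$\bar\ell=\int\big(\mu+\lambda(\|\phi-w\|^2+e)\big)d\nu=Z\,\ell(u;\nu),\qquad Z^2=1+p_0p_1\frac{\|u_0-u_1\|^2}{\beta_0\beta_1}.$$
The scale of $u$ is $Z/\lambda\ge\min_i\beta_i$.

Let $y_i=(\beta_i,\ s(\nu),\ \phi_i-\bar w(\nu))\in\mathbb R^{d+2}$, so that $\ell_i=|\nu|\|y_i\|^2/\beta_i$. The inverted points $y_i/\|y_i\|^2$ have first coordinates $|\nu|/\ell_i$. Their squared distance is
$$\frac{\|y_0-y_1\|^2}{\|y_0\|^2\|y_1\|^2}=\frac{|\nu|^2\|u_0-u_1\|^2}{\ell_0\ell_1\beta_0\beta_1}.$$
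Comparing first coordinates yields $(\ell_0-\ell_1)^2/(\ell_0\ell_1)\le\|u_0-u_1\|^2/(\beta_0\beta_1)$.

Let $V=p_0p_1(\ell_0-\ell_1)^2$ be the variance of the losses. Both $V$ and $\ell_0\ell_1$ are at most $\Lambda\bar\ell$. Hence $Z^2\ge1+x$ with $x=V/(\Lambda\bar\ell)\in[0,1]$. Since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$, we obtain $\ell(u;\nu)\le\bar\ell-\eta V$.

Finally, $e^y\le1+y+y^2$ for $y\le1$ gives $\sum_ip_ie^{-\eta\ell_i}\le e^{-\eta\bar\ell}(1+\eta^2V)\le e^{-\eta(\bar\ell-\eta V)}$. ∎

**Corollary A.4.** *Let $I$ be a block of level $j\ge1$. On any initial segment of $I$, the total loss of $z^j$ exceeds that of $x^j$, and that of $z^{j-1}$, by at most $167/h_I$.*

*Proof.* A child block has a larger value of $h$ than its parent. By Lemmas A.2 and A.3 and induction on $j$, both inputs at level $j$ lose at most $60/h_I$ per round. Lemma A.3 therefore applies with $\eta=\eta_I$. Summing it over rounds, the logarithms telescope and leave a regret of at most $(\ln2)/\eta_I\le167/h_I$ against either input. ∎

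## B Proofs for Section 5

### B.1 A single epoch

**Lemma B.1.** *Suppose an epoch has run for $R$ rounds. Partition $[R]$ into intervals, called pieces, of lengths $L_i$. Give piece $i$ a comparator $v_i=(\gamma_i,\psi_i)\in(0,1]\times\mathcal W$, and let $U$ be the total loss of these comparators. Then $A_R\le U+C_1\sum_i\Psi(L_i,\gamma_i)$ for a universal constant $C_1$.*

*Proof.* Round 1 costs at most 4, and $\Psi(L_i,\gamma_i)\ge\Psi(1,1)>0.88$. So we may assume $R\ge2$.

Call a block *pure* if it lies inside one piece. Call it *used* if it meets $[R]$ and either it is a whole phase or its parent is not pure. The used pure blocks, called *leaves*, partition $\{2,\dots,R\}$. Define
$$S=H(\nu_1)+\sum_{\text{leaves}}H(\nu_I),\qquad\Gamma=\sum_{\text{leaves}}G_I,\qquad\Omega=\sum_{\text{used}}\frac1{h_I},\qquad H_r=H(\nu_{[r]}).$$

**Step 1: the algorithm pays a quarter of $\Gamma$.** Apply Corollary A.4 from the top of each phase downwards. On a used block that is not pure, compare with the level below. On a leaf, compare with its expert and use Lemma A.2. This gives
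$$A_R\le4+S+\Gamma/4+700\,\Omega.\tag{4}$$

**Step 2: the best fixed point pays all of $\Gamma$.** Let $J$ be the part of phase $k$ inside $[R]$, and write $\nu_{[2^k]}=m\rho$. With sums over the leaves of this phase, $m\ge2^k\ge\sum|I|$. Superadditivity and homogeneity give
$$H(m\rho+\nu_J)\ge\Big(m-\sum|I|\Big)H(\rho)+\sum H(|I|\rho+\nu_I)=H_{2^k}+\sum\big(H(\nu_I)+G_I\big).$$
Summing over phases,
$$H_R\ge S+\Gamma.\tag{5}$$

**Step 3: the restart rule.** There was no restart after round $R-1$, so $A_R\ge A_{R-1}>H_{R-1}$. Let $R$ lie in phase $k$, with anchor scale $\sigma$, and put $h=\sqrt{\sigma^2+2^{-k}}$. This phase is a used block, so $1/h\le\Omega$.

Let $\nu_{[R-1]}$ have mass $m$ and center $(s,\phi)$, and put $\beta=\sqrt{s^2+1/m}\le\sqrt2$. Since $m\le2^{k+2}$ and $ms^2\ge2^k\sigma^2$, we have $\beta\ge h/2$. Evaluating the loss at $(\beta,\phi)$ gives
$$H_R\le H_{R-1}+\frac{m(\beta-s)^2}\beta+2\Big(\beta+\frac1\beta\Big)\le H_{R-1}+\frac7\beta .$$
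Thus $H_R-A_R\le14\,\Omega$. Combining this with (4) and (5),
$$A_R=2A_R-H_R+(H_R-A_R)\le8+S-\Gamma/2+1414\,\Omega .$$

For $2\le r\le R$, let $\sigma(r)$ be the anchor scale of the phase of $r$, and let $\gamma(r)$ be its comparator scale. Both are constant on leaves. Call $r$ *low* if $\sigma(r)\le\gamma(r)/4$. Apply Lemma A.1(b) on the leaves consisting of low rounds. Elsewhere use $\ell\ge H$ and $G_I\ge0$. We obtain
$$A_R-U\le8+1414\,\Omega-\frac1{48}\sum_{r\text{ low}}\gamma(r).\tag{6}$$

**Step 4: distributing $\Omega$ over rounds.** Put $g_j(s)=(s^2+2^{-j})^{-1/2}$. For a used block $I$ of level $j$ in phase $k$, let its *window* be the last $\lceil2^{j-1}\rceil$ rounds of $[\min\{R,\max I\}]$. The window lies in phases $k-1$ and $k$.

From one phase to the next, the mass behind the anchor at most triples and its energy does not decrease. Hence $1/h_I\le\sqrt3\,g_j(\sigma(r))$ for every $r$ in the window.

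Blocks of one level are disjoint, and all used ones except possibly the last contain their windows. So each round lies in at most two windows of level $j$. Let $\mathcal N_j$ be the union of these windows. Averaging over each window gives
$$\Omega\le8\sum_{j\ge0}2^{-j}\sum_{r\in\mathcal N_j}g_j(\sigma(r)).\tag{7}$$

Every $r\in\mathcal N_j$ is at distance less than $3\cdot2^j$ from an endpoint of some piece. Indeed, if $I$ is a whole phase then $r\le2^{j+1}$, and otherwise the parent of $I$ contains the last round of a piece. An endpoint of the piece containing $r$ is then at least as close. Therefore piece $i$ has at most $\min\{L_i,6\cdot2^j\}$ rounds in $\mathcal N_j$.

**Step 5: from anchor scales to comparator scales.** Let $K=1536\cdot1414$. We claim that
$$g_j(\sigma(r))\le2K\,g_j(\gamma(r))+2^{j/2}\,\mathbf 1\{r\text{ is low and }2^{j/2}>K/\gamma(r)\}.\tag{8}$$
If $r$ is not low, then $g_j(\sigma(r))\le4g_j(\gamma(r))$. In every case $g_j(\sigma(r))\le2^{j/2}$. If $2^{j/2}\le K/\gamma(r)$, then $2^{j/2}\le\sqrt{K^2+1}\,g_j(\gamma(r))$. This proves (8).

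Insert (8) into (7). The sum of $2^{-j/2}$ over the levels with $2^{j/2}>K/\gamma$ is at most $4\gamma/K$. So the indicator terms contribute at most $1414\cdot32\,\gamma(r)/K=\gamma(r)/48$ to $1414\,\Omega$ for each low round. The negative term in (6) cancels them, leaving
$$A_R-U\le8+16\cdot1414\,K\sum_i\sum_{j\ge0}\min\{L_i2^{-j},6\}\,g_j(\gamma_i).$$

It remains to bound the inner sum. The integral defining $\Psi$ gives $g_j(\gamma)\le4[\Psi(2^j,\gamma)-\Psi(2^{j-1},\gamma)]$. Hence the levels with $2^j\le L$ contribute at most $24\Psi(L,\gamma)$. For $2^j>L$,
$$L2^{-j}g_j(\gamma)=\frac L{\sqrt{2^j+\gamma^24^j}}\le\sqrt{\frac L{2^j}}\cdot\frac L{\sqrt{L+\gamma^2L^2}}\le2\sqrt{\frac L{2^j}}\,\Psi(L,\gamma).$$
These levels contribute at most $7\Psi(L,\gamma)$. The additive 8 is absorbed because $\Psi(L_i,\gamma_i)>0.88$. ∎

### B.2 Proof of Theorem 5.1

We show that for any partition and any comparators $v_n=(\gamma_n,\psi_n)\in(0,1]\times\mathcal W$,
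$$\sum_n\sum_{t\in\text{slot }n}\big(f_t(u_t)-f_t(v_n)\big)\le C\sum_n\Psi(\bar M_n,\gamma_n).\tag{9}$$

First suppose that every slot is a union of $L_n$ complete rounds. A finished epoch inside a single slot has nonpositive regret, by the restart rule and (3). Any other epoch that meets slot $n$ contains the first or the last round of that slot. So at most two such epochs meet slot $n$. Apply Lemma B.1 to each of them, taking its intersections with the slots as pieces. The total regret is at most $2C_1\sum_n\Psi(L_n,\gamma_n)$.

In general, complete the last round with copies of task $T$ if necessary. This only increases the algorithm's loss. At most $N$ rounds are padded or meet more than one slot. Make each of them a separate slot with a comparator of scale 1, whose loss is at most 4.

The remaining rounds of slot $n$ are consecutive, and there are at most $\bar M_n$ of them. The loss $\ell$ of $v_n$ on them is at most its loss on the whole slot. The regret is therefore at most
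$$2C_1\sum_n\Psi(\bar M_n,\gamma_n)+(4+2C_1)N .$$
Since $\Psi(\bar M_n,\gamma_n)>0.88$, this proves (9).

Take $v_n=(\sigma_n,\phi_n^*)$, letting $\gamma_n\downarrow0$ if $\sigma_n=0$. Undoing the normalization proves the theorem. ∎

### B.3 Proof of Theorem 5.3

Let $\ell_t(v)=\ell(v;\delta_{(w_t,e_t)})$ and $\delta=(P/T)^{1/3}$, so that $N_P=1+P/\delta=1+T\delta^2$. Split $[T]$ greedily into at most $N_P$ intervals, called groups, each with internal path length at most $\delta$.

Let $F(N)=N\Psi(T/N,s)$. By concavity, $F$ is nondecreasing, and (9) gives regret at most $CF(N)$ against any comparator with at most $N$ slots and scales at least $s$. Also $F(N_P)\ge T\delta^2\Psi(\delta^{-2},s)$.

Projecting a comparator's location onto $\mathcal W$ and then capping its scale at 1 cannot increase any $\ell_t$. We do this implicitly before applying (9). Below, $g$ denotes the first index of a group.

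*Case $s<8\delta$.* Use $\tilde v=(\gamma_g+2\delta,\psi_g)$ throughout the group. Its scale is $\gamma_t+\xi$ for some $\xi\in[\delta,3\delta]$. By Cauchy–Schwarz,
$$\frac{\|\psi_g-w_t\|^2}{\gamma_t+\xi}\le\frac{\|\psi_t-w_t\|^2}{\gamma_t}+\frac{\delta^2}\xi .$$
Hence $\ell_t(\tilde v)\le\ell_t(v_t)+4\delta$. Since $\Psi(\delta^{-2},s)\ge\operatorname{arsinh}(8)/(8\delta)\ge1/(3\delta)$, the regret is at most $CF(N_P)+4\delta T\le(C+12)F(N_P)$.

*Case $s\ge8\delta$.* Leave constant groups unchanged. In any other group, translate so that $\psi_g=0$, and use the coordinates $\chi(\gamma,\psi)=(1/\gamma,\psi/\gamma)$. Draw an index $k>g$ of the group with probability $p_k$ proportional to $d_k=\|v_k-v_{k-1}\|$, so that $p_k\ge d_k/\delta$. Define $\tilde v_t=(\tilde\gamma_t,\tilde\psi_t)$ by
$$\chi(\tilde v_t)=\chi(v_g)+\mathbf 1\{t\ge k\}\,\frac{\chi(v_k)-\chi(v_{k-1})}{p_k}.$$
This sequence switches once in the group, and $\mathbb E\chi(\tilde v_t)=\chi(v_t)$.

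In the group, $\gamma_t\ge7\gamma_g/8$ and $\|\psi_t\|\le\gamma_g/8$. The two components of $\chi(v_k)-\chi(v_{k-1})$ thus have norms at most $2d_k/\gamma_g^2$ and $2d_k/\gamma_g$. It follows that $\tilde\gamma_t\in[\frac45\gamma_g,\frac43\gamma_g]$, and that $|\tilde\gamma_t-\gamma_g|$ and $\|\tilde\psi_t\|$ are at most $8\delta/3$. Hence $\|\tilde v_t-v_t\|\le5\delta$.

Expanding squares shows that $\ell_t(\tilde v)-\|\tilde v-v_t\|^2/\tilde\gamma$ is an affine function of $\chi(\tilde v)$. It equals $\ell_t(v_t)$ at $\tilde v=v_t$. Therefore
$$\mathbb E\ell_t(\tilde v_t)-\ell_t(v_t)=\mathbb E\frac{\|\tilde v_t-v_t\|^2}{\tilde\gamma_t}\le\frac{32\delta^2}s\le32\,\delta^2\Psi(\delta^{-2},s).$$
Every realization of $\tilde v$ has at most $2N_P$ slots and scales at least $s/2$. By (9), the regret against it is at most $4CF(N_P)$. Taking expectations, the regret against $v$ is at most $(4C+32)F(N_P)$.

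Finally, $F(N_P)\le\sqrt{N_PT}\le\sqrt T+T^{2/3}P^{1/3}$. ∎

### B.4 Proof of Theorem 5.4

We use the following case of the van Trees inequality [15]. Let $p$ have density $\frac2\omega\cos^2(\pi(p-p_0)/\omega)$ on $[p_0-\frac\omega2,p_0+\frac\omega2]\subset(0,1)$. Then every estimator $\hat p$ based on $i$ independent Bernoulli$(p)$ observations satisfies
$$\mathbb E(\hat p-p)^2\ge\Big(i\,\mathbb E\frac1{p(1-p)}+\frac{4\pi^2}{\omega^2}\Big)^{-1}.$$

Consider a slot of length $M$ with $e_t=s^2$. Put $q=(s^2+1/M)/2\le1$, and let $\omega\le q/4$. Draw $p$ from the above prior on $[q/4,q/4+\omega]$, and let the $w_t$ be independent Bernoulli$(p)$ given $p$. Different slots are generated independently.

Define $Y(p)=2\sqrt{s^2+p(1-p)}$. Given $p$, the comparator $v(p)=(Y(p)/2,p)$ has expected loss $Y(p)$ per task. By (3), the learner's conditional expected loss after $i$ tasks of the slot is at least $Y(\hat p_i)$, where $\hat p_i$ is the posterior mean.

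On the support of the prior, $p(1-p)\ge q/8$ and
$$-Y''(p)=\frac{1+4s^2}{2(s^2+p(1-p))^{3/2}}\ge\frac1{2(3q)^{3/2}} .$$
Expand $Y(p)$ around $\hat p_i$. The linear term has mean zero, so the expected regret against $v(p)$ is at least
$$\sum_{i=0}^{M-1}\frac{\mathbb E(\hat p_i-p)^2}{4(3q)^{3/2}}\ge\frac1{4(3q)^{3/2}}\sum_{i=0}^{M-1}\Big(\frac{8i}q+\frac{4\pi^2}{\omega^2}\Big)^{-1}.\tag{10}$$

(a) Take $\omega=q/4$. The last sum in (10) is at least
$$\frac q8\ln\Big(1+\frac{qM}{8\pi^2}\Big)\gtrsim q\ln(1+2qM)=q\ln(2+s^2M).$$
By (2), the slot contributes $\gtrsim\Psi(M,s)$. Sum over the slots and fix a realization that attains at least the average. The regret against the slot-wise optima is at least the regret against the points $v(p)$.

(b) Take $\omega=\frac18\sqrt{q/M}$. This is at most $q/4$ because $qM\ge1/2$. Every term of the last sum in (10) is $\gtrsim q/M$, so a slot contributes $\gtrsim q^{-1/2}$.

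On the support of the prior, $\|v'(p)\|\le\sqrt{3/q}$. Any two possible comparators are therefore within distance $M^{-1/2}$. Their scales lie in $[s,\sqrt2]$.

Choose $M=\min\{T,\lceil(T/P)^{2/3}\rceil\}\asymp T/N_P$, and use $\lfloor T/M\rfloor$ slots. Append any leftover tasks to the last slot, where they add nonnegative expected regret. The path length is zero if $M=T$, and at most $T/M^{3/2}\le P$ otherwise. The expected regret is
$$\gtrsim\frac TMq^{-1/2}\asymp\frac{N_P}{\sqrt{s^2+N_P/T}} .$$
Fixing a realization completes the proof. ∎

## C Proof for Section 6

*Proof of Theorem 6.1.* Let $w_t$ be the projected output, and let $\mathcal R=T\,\mathbb E[\mathrm{AER}]$.

The algorithm always plays $\beta_t\ge\tau$. Indeed, the first round of an epoch uses scale $B$, every anchor and every expert has scale at least $\tau$, and mixing preserves this by Lemma A.3. For fixed $T$, the loss bounds in Appendix A also bound $\beta_t$ from above. Hence $\mathcal R<\infty$ by (i).

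Let $\ell_t(u)=\beta+(\|\phi-w_t\|^2+\tau^2)/\beta$, and define $\ell_t^*$ in the same way with $w_t^*$ in place of $w_t$. For $\beta\ge\tau$, Young's inequality shows that each of $\ell_t(u)$ and $\ell_t^*(u)$ is at most $(1+\xi)$ times the other, plus
$$y_t=\frac{2\|w_t-w_t^*\|^2}{\xi\tau}.$$
By (ii),
$$\kappa\sum_t\mathbb Ey_t\le\frac{4\kappa\mathcal R}{\alpha\xi\tau}=\frac{\xi\mathcal R}6 .$$

Let $v_n$ have scale $\gamma_n=\sqrt{(V_n^*)^2+\tau^2}\in[\tau,B]$, and let its location be the mean of the $w_t^*$ in slot $n$. Then $\sum_{t\in\text{slot }n}\ell_t^*(v_n)=2M_n\gamma_n$. Put $X=C\kappa B\sum_n\Psi(M_n,\gamma_n/B)$.

Apply (i) conditionally on the past, pass from $\ell_t^*$ to $\ell_t$, use (9), and pass back to $\ell_t^*$. This gives
$$\mathcal R\le T\Delta+\frac{\xi\mathcal R}6+(1+\xi)\Big[X+(1+\xi)\,2\kappa\sum_nM_n\gamma_n+\frac{\xi\mathcal R}6\Big].$$
The coefficient of $\mathcal R$ on the right is at most $\xi/2$, and $(1-\xi/2)^{-1}\le1+\xi$. Rearrange, use $\gamma_n\le V_n^*+\tau$, and divide by $T$. ∎
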